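\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{Quantum Spectral Clustering in Sublinear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectral clustering groups $n$ points by running $k$-means on the lowest eigenvectors of the normalized Laplacian of a similarity graph. Kerenidis and Landman gave a quantum algorithm for a perturbed version of this Laplacian, and observed a running time linear in $n$. We give a quantum algorithm for the unperturbed Laplacian, with a proven bound on the clustering cost. Let $N\le n$ be the number of points divided by the minimum degree, and let $\theta=\lambda_k/\lambda_{k+1}$ be the ratio of the eigenvalues on the two sides of the spectral gap. For fixed $k$, gap, coherence and precision, the algorithm returns $k$ centroids, and then the label of any requested point, in the time of $\tO(N^{1/2+1/(3-\theta)})$ similarity evaluations. The exponent is always below $1$, and tends to $5/6$ as the clusters separate. We prove that $5/6$ is optimal: a quantum algorithm that sees the data through similarities needs $\Omega(N^{5/6})$ of them, even for two disconnected clusters. On the same datasets, every classical algorithm has to read $\Omega(N)$ points.
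\end{abstract}

\section{Introduction}

Spectral clustering \cite{NJW} connects the data points that are similar, gives each point $k$ coordinates taken from the lowest eigenvectors of the Laplacian of this graph, and clusters the coordinates. The graph is not part of the input, and each of its edges has to be discovered by comparing two points. Writing it down already takes $n^2$ comparisons.

Kerenidis and Landman \cite{KL} proposed to make these comparisons in superposition. Let $T_A$ be the time of one comparison. For well-clusterable data, their main theorem outputs $k$ centroids in the spectral space in time
\begin{equation}\label{eq:KL}
\tO\left(T_A\,\frac{\mu\,\kappa}{\epsilon_B\,\epsilon_\lambda}\cdot\frac{k^3\eta^{2.5}}{\delta^3}\right)
\end{equation}
per iteration of quantum $k$-means. Here $\mu$ is a norm parameter of the incidence matrix, which they bound by $n$, $\kappa$ is a condition number, and $\eta$ measures how uneven the norms of the embedded points are. The precisions $\epsilon_\lambda$ and $\delta$ apply to singular values and to the clustering step. The parameter $\epsilon_B$ is substituted for the zeros of the incidence matrix, and the effect of this change is assessed numerically. For a point of degree $d_i$, the substitution alters $\Theta(n^2)$ entries in a row of norm $\sqrt{d_i}$. That row therefore stays close to the true one only if $\epsilon_B=O(\sqrt{d_i}/n)$.

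\paragraph{Result}
We cluster with the true normalized Laplacian, and remove $\mu$, $\kappa$ and $\epsilon_B$ from the running time. Suppose that all degrees are at least $\Delta\ge1$, and that we know bounds $\lambda_k\le\lambda_-<\lambda_+\le\lambda_{k+1}$ with $\lambda_-\le1/2$ and $\lambda_+\le1$. Put
\begin{equation}\label{eq:Tstar}
N=\frac n\Delta,\qquad \theta=\frac{\lambda_-}{\lambda_+},\qquad \gamma=\sqrt{\lambda_+}-\sqrt{\lambda_-},\qquad
T_*=\frac{T_A\,N}{\gamma}\,(1+N\lambda_+)^{-\frac{1-\theta}{6-2\theta}} .
\end{equation}
The number $\gamma$ is the gap between singular values, and plays the role of $\epsilon_\lambda$. Our algorithm (Theorem \ref{thm:main}) takes total time
\begin{equation}
\tO\left(T_*\cdot\frac{k^{3.5}\eta^{2.5}}{\epsilon^4}\right),
\end{equation}
plus one classical $k$-means computation on $\tO(k^2\eta/\epsilon^2)$ points. Up to an additive error governed by $\epsilon$, it has the guarantee that the same classical routine would have on the exact spectral coordinates of all $n$ points. The graph may be weighted and irregular.

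For a constant gap, $T_*=\Theta(T_AN^{1/2+1/(3-\theta)})$. This is sublinear in $n$ at every density, and it is $O(T_AN^{5/6})$ when $\theta=O(1/\log N)$. For any gap, $T_*\le T_AN/\gamma$. In \eqref{eq:KL}, by comparison, the factor $1/\epsilon_B$ alone is $\Omega(N)$ if every row is to be preserved and $\Delta$ is the minimum degree.

We then prove that $\Omega(N^{5/6})$ quantum comparisons are necessary, already for $k=2$, $\theta=0$ and constant $\gamma,\eta,\epsilon$ (Theorem \ref{thm:lower}; a logarithmic factor is lost when $\Delta=O(\log n)$). The complexity for well-separated clusters is thus $\widetilde\Theta(N^{5/6})$. Classical algorithms need $\Omega(N)$ steps on the same inputs even if they read whole points, so the polynomial speedup is unconditional. We do not claim that our exponent is optimal for constant $\theta>0$.

\paragraph{Related Work}
Apers and de Wolf \cite{AdW} obtain spectral clustering from quantum graph sparsification. With similarity access this takes $\tO(n^{3/2})$ comparisons. Their algorithm produces all $n$ labels at once, and remains preferable for that purpose on sparse graphs. Later versions of quantum $k$-means \cite{CDLT} improve the second factor of \eqref{eq:KL}, but they need access to the embedded points, which is the expensive part here.

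The closest ideas come from a different model, in which a bounded-degree graph is given by its adjacency lists. There, classical clustering oracles label a vertex in time slightly above $\sqrt n$ \cite{GKLMS,KKW}. From \cite{GKLMS} we borrow the representation of a vertex by the endpoints of random walks, and the use of a Gram matrix of sampled vertices. A polynomial that compensates for the decay of the walk appears in \cite{KKW}. In the same model, expansion can be tested with about $n^{1/3}$ quantum queries \cite{ACL,Apers}, which Kayal, Sen and Szab\'o \cite{KSS} have shown to be optimal. Starting a quantum walk from a classically grown seed set is the idea of Apers \cite{Apers}, who suggested applying it to clusterability. To compute spectral coordinates in this way, we construct seeds that are unbiased for all $k$ eigenvectors and all degree sequences. We place them on implicit landmarks, in the spirit of the Nystr\"om method \cite{FBCM}, so that the cost depends on $N$ and not on $n$.

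A lower bound for adjacency lists does not account for the cost of finding an edge, so ours needs a separate argument. It uses Zhandry's compressed oracle \cite{Zhandry}, in its form for product distributions \cite{HM}. Hidden signs that can only be detected along cycles are a classical device \cite{GR,CKKMP}. Compressed oracles, and maps that almost commute with the queries, have recently given lower bounds for subgraph detection \cite{GZ,Lee}.

\medskip
Section \ref{sec:classical} defines the task and Section \ref{sec:prelim} collects the quantum tools. Section \ref{sec:algo} contains the algorithm and Section \ref{sec:lower} the lower bounds.

\section{Classical Spectral Clustering}\label{sec:classical}

\subsection{Notation and Definitions}
We write $\norm{\cdot}$ for the Euclidean and operator norms, and $\norm{\cdot}_F$ for the Frobenius norm. The letter $C$ denotes a large absolute constant, and $\tO$ hides powers of $\log(n/\gamma\epsilon)$. ``With high probability'' means with probability $1-1/\mathrm{poly}(n)$.

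The data matrix $S$ has rows $s_1,\dots,s_n\in\R^d$. The similarity graph has a symmetric adjacency matrix $A$ with entries $a_{ij}\in[0,1]$. The main example is the \emph{threshold graph} of \cite{KL}, in which distinct points are adjacent when $\norm{s_i-s_j}\le d_{min}$. The degrees $d_i=\sum_ja_{ij}\ge\Delta$ form a diagonal matrix $D$. We set
\[
W=D^{-1/2}AD^{-1/2},\qquad \Lap=I-W .
\]
The eigenvalues of $\Lap$ are $0=\lambda_1\le\dots\le\lambda_n$. The columns of $U\in\R^{n\times k}$ are orthonormal eigenvectors for $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$. The \emph{spectral coordinates} of point $i$ are $f_i=U^Te_i$, so that $\sum_i\norm{f_i}^2=k$.

The algorithm is given $k,\Delta,\lambda_-,\lambda_+$ as in the introduction, and a bound on the \emph{coherence},
\[
\eta\ge\frac nk\max_i\norm{f_i}^2 .
\]
The ratio $\max_i\norm{f_i}^2/\min_i\norm{f_i}^2$ used in \cite{KL} is one such bound. Since $\lambda_k\le1/2$, we have
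\begin{equation}\label{eq:rows}
\frac{\norm{f_i}^2}4\le\norm{We_i}^2=\sum_j\frac{a_{ij}^2}{d_id_j}\le\frac1\Delta=\frac Nn .
\end{equation}
Lowering $\eta$ if necessary, we may therefore assume $1\le k\eta\le4N$.

\subsection{Partitioning into $k$ Clusters}
For a set $\mathcal C$ of $k$ centroids in $\R^k$, let
\[
\cost(\mathcal C)=\sum_i\min_{c\in\mathcal C}\norm{f_i-c}^2,\qquad \OPT=\min_{\mathcal C}\cost(\mathcal C).
\]
A change of orthonormal basis in the span of $U$ rotates all the $f_i$ together and changes neither $\OPT$ nor the clusters. Our algorithm is free to choose this basis. We fix any classical $\rho$-approximation algorithm for $k$-means that succeeds with high probability. Polynomial time suffices for $\rho=10$ \cite{Kanungo}.

\section{Preliminaries in Quantum Information}\label{sec:prelim}

A circuit \emph{prepares} a vector $v$, with $\norm v\le1$, if on input $\ket0$ the part of its output with all ancillas at zero is $v$. It \emph{block-encodes} a matrix $X$ if on input $v$ this part is $Xv$. The subroutines below have errors and failure probabilities that can be made inverse polynomial at polylogarithmic cost. Errors add up over polynomially many calls, so we describe the subroutines as exact. As usual, we do not count the classical compilation of rotation angles that are independent of the data.

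\subsection{Quantum Subroutines for Data Loading}

\begin{definition}{[Similarity Access]}
We have similarity access in time $T_A\ge1$ if a circuit of that cost, controlled on $\ket i\ket j$, prepares the scalar $\sqrt{a_{ij}}$.
\end{definition}

For weights in $\{0,1\}$, an ordinary query to $a_{ij}$ is such a circuit. Similarity access is also available in the input model of \cite{KL}, where the rows of $S$ are loaded as amplitudes in time $T_S$. Theorem 4.1 of \cite{KL} tests the threshold rule in time $\tO(T_S\,\eta(S)/\epsilon_{dist})$, where $\eta(S)$ is the ratio of the extreme squared row norms and $\epsilon_{dist}$ is the precision on squared distances. Run this test on the sorted pair, copy its answer and undo it. This prepares the acceptance probability $p_{ij}$, and so gives similarity access to the fixed graph $a_{ij}=p_{ij}^2$. Up to inverse polynomial error, this graph follows the threshold rule whenever $\norm{s_i-s_j}^2$ is farther than $\epsilon_{dist}$ from $d_{min}^2$.

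Like \cite{KL}, we allow a classical memory that can be read in superposition.

\begin{theorem}{[Sparse Vectors \cite{KP}]}\label{thm:qram}
A nonzero vector $v$ given by a list of $M$ entries can be stored in time $\tO(M)$ so that $v/\norm v$ can then be prepared in time $\tO(1)$.
\end{theorem}

\subsection{Quantum Subroutines for Linear Algebra}

\begin{theorem}{[Amplitude Estimation and Amplification \cite{BHMT}, \cite[Theorem 27]{GSLW}]}\label{thm:amp}
Suppose that $v$ is prepared in time $T$. Then $\norm v$ can be estimated within $\delta$ in time $\tO(T/\delta)$. If $\norm v\ge\delta$, then $v/\norm v$ can be prepared in the same time.
\end{theorem}

\begin{theorem}{[Matrix Functions \cite[Theorem 56 and Corollary 66]{GSLW}]}\label{thm:qsvt}
Let a Hermitian matrix $X$ be block-encoded in time $T$. Let $x_0\in[-1,1]$ and $0<\delta\le r\le2$. Let $\varphi(x_0+x)=\sum_j\varphi_jx^j$ be a real power series with $\sum_j|\varphi_j|(r+\delta)^j\le2/5$. Suppose that each eigenvalue of $X$ lies in $\mathcal I=[x_0-r,x_0+r]$ or at distance at least $\delta$ from $\mathcal I$. Then $(\varphi\mathbf 1_{\mathcal I})(X)$ can be block-encoded in time $\tO(T/\delta)$.
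\end{theorem}

These preparations introduce no phase, so they can be controlled on an index in superposition. The same holds for the next claim. It will let us divide by a degree without estimating that degree accurately.

\begin{claim}\label{cl:ratio}
Suppose that $v$ and $w$ are prepared in time $T$, with $\norm w\ge\delta$ and $\norm v\le2\norm w$. Then $v/(8\norm w)$ can be prepared in time $\tO(T/\delta)$.
\end{claim}
\begin{proof}
Theorem \ref{thm:amp} gives the unit vector $(\ket0v+\ket1w)/\sqrt{\norm v^2+\norm w^2}$. Preparing it, testing its first qubit and undoing the preparation block-encodes the scalar $x=\norm w^2/(\norm v^2+\norm w^2)\in[1/5,1]$. Theorem \ref{thm:qsvt} with $x_0=1$, $r=4/5$, $\delta=1/10$ turns this scalar into $x^{-1/2}/8$, because $\sqrt{10}/8\le2/5$. Multiply the $\ket0$ branch of the unit vector by it.
\end{proof}

\section{Quantum Algorithm for Spectral Clustering}\label{sec:algo}

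The vector $e_i$ has an overlap of only about $\sqrt{k/n}$ with the lowest eigenvectors, which makes its projection expensive to measure. We replace it with a sparse random vector $z_i$ of much smaller norm, called its \emph{sketch}. A fixed linear map $\Phi$ recovers $f_i$ approximately from $z_i$. We state the successive steps here and prove them in the subsections that follow.

Let $T_0=T_A\sqrt N$, which will be the cost of one step in the graph. For $\epsilon\in(0,1)$, set
\begin{equation}\label{eq:param}
K=\max\Big\{1,\frac{4N\lambda_+}{k\eta}\Big\}^{\frac1{3-\theta}},\quad
t=\frac{\ln K}{2\lambda_+},\quad
m=\Big\lceil\frac{CNk\eta\log n}{\epsilon^2}\Big\rceil,\quad
M=\Big\lceil\frac{mK}N\Big\rceil .
\end{equation}
Then $e^{2t\lambda_+}=K$, $e^{2t\lambda_-}=K^\theta$ and $k\eta\le4N/K$.

We draw \emph{landmarks} $r_1,\dots,r_m\in[n]$ that are uniform and $p$-wise independent, for an even $p=\Theta(\log n)$. There are too many of them to list. They are the values of a random polynomial of degree $p-1$ over a large prime field, reduced modulo $n$, so $r_l$ is computed from $l$ in time $\tO(1)$. The bias of the reduction is one more inverse polynomial error. Define $Z\in\R^{m\times n}$ and $\Phi\in\R^{k\times m}$ by
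\[
Z_{lx}=\sqrt{n/m}\;W_{r_lx},\qquad \Phi=g(\Lambda)\,U^TZ^T,\qquad g(\lambda)=\frac{e^{t\lambda}}{(1-\lambda)^2}.
\]
The statements below hold with high probability over the landmarks. The first one lets us apply $\Phi$.

\begin{theorem}{[Quantum Access to the Spectral Map]}\label{thm:access}
The matrix $U\Phi/(160K^{\theta/2})$ can be block-encoded in time $\tO(T_0/\gamma)$.
\end{theorem}

A \emph{loader} for $z\in\R^m$ consists of a known number $b_z\le128\norm z$ and a circuit that prepares $z/b_z$ in time $\tO(T_0)$. The zero vector has $b_z=0$ and needs no circuit.

\begin{theorem}{[Sketches]}\label{thm:sketch}
Given $i$, a loader for a random vector $z_i\in\R^m$ can be built in time $\tO(T_*k\eta/\epsilon^2)$, in such a way that
\[
\sum_i\Ex\norm{\Phi z_i-f_i}^2\le\epsilon^2,\qquad \sum_i\Ex\norm{z_i}^2\le\frac{69N}K .
\]
\end{theorem}

Next we compare two sketches. For a vector with a loader, put $|z|^2=\norm{\Phi z}^2+\omega^2b_z^2$, where $\omega^2=kK/N$.

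\begin{theorem}{[Inner Products]}\label{thm:inner}
Given loaders for $z,z'$ and $\tau\in(0,1]$, we can estimate $\langle\Phi z,\Phi z'\rangle$ within $\tau|z||z'|$ in time $\tO(T_*\sqrt\eta/\tau)$.
\end{theorem}

Inner products with a few reference points then give explicit coordinates.

\begin{theorem}{[Access to the Spectral Coordinates]}\label{thm:coord}
After a preprocessing of time $\tO(T_*k^3\eta^{2.5}/\epsilon^2)$, a classical random vector $y_i\in\R^k$ with $\norm{y_i}^2\le k\eta/n$ can be computed for any given $i$ in time $\tO(T_*(k\eta)^{1.5}/\epsilon^2)$. With high probability, the preprocessing determines an orthogonal matrix $Q$ such that $\sum_i\Ex\norm{y_i-Q^Tf_i}^2\le\epsilon^2k$.
\end{theorem}

Clustering a sample of these vectors gives our main result.

\begin{theorem}{[Quantum Spectral Clustering in Sublinear Time]}\label{thm:main}
Suppose that we have similarity access in time $T_A$ to a graph with degrees at least $\Delta\ge1$ and coherence at most $\eta$. Suppose that $\lambda_k\le\lambda_-<\lambda_+\le\lambda_{k+1}$, with $\lambda_-\le1/2$ and $\lambda_+\le1$, and define $T_*$ by \eqref{eq:Tstar}. For $\epsilon\in(0,1)$, a quantum algorithm outputs centroids $c_1,\dots,c_k\in\R^k$ in time
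\[
\tO\left(T_*\,\frac{k^{3.5}\eta^{2.5}}{\epsilon^4}\right),
\]
plus one call to the classical $\rho$-approximation on $\tO(k^2\eta/\epsilon^2)$ points. It can then compute a label $\ell(i)\in[k]$ for any given point in time $\tO(T_*(k\eta)^{1.5}/\epsilon^2)$. With high probability, in a suitable orthonormal basis of the spectral space,
\begin{equation}\label{eq:guarantee}
\sqrt{\cost(\{c_1,\dots,c_k\})}\le\Big(\sum_i\Ex\norm{f_i-c_{\ell(i)}}^2\Big)^{1/2}\le\sqrt\rho\,\big(\sqrt{\OPT}+\epsilon\sqrt k\big),
\end{equation}
where the expectation is over the labeling procedure.
\end{theorem}

For the last two theorems we may assume that $\epsilon$ is below a small absolute constant, and prove the bounds with $O(\epsilon)$ in place of $\epsilon$.

\subsection{Quantum Access to the Incidence Matrix and the Spectral Map}

Controlled on a point $x$, one similarity call prepares either of the vectors
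\[
q_x=\sum_{y\in[n]}\sqrt{a_{xy}/n}\,\ket y,\qquad q'_x=\sum_{l\in[m]}\sqrt{a_{xr_l}/m}\,\ket l .
\]
We have $\norm{q_x}^2=d_x/n\ge1/N$. A sum of $p$-wise independent variables in $[0,1]$, with mean at least $p$, exceeds four times its mean with probability $2^{-\Omega(p)}$ \cite{SSS}. The sum $\sum_la_{xr_l}$ has mean $md_x/n\ge C\log n$. Hence, with high probability, $\norm{q'_x}\le2\norm{q_x}$ for all $x$. Theorem \ref{thm:amp} and Claim \ref{cl:ratio} then prepare, in time $\tO(T_0)$,
\begin{equation}\label{eq:states}
\ket{\nu_x}=\sum_y\sqrt{\frac{a_{xy}}{d_x}}\,\ket y,\qquad
\pi_x=\frac18\sum_l\sqrt{\frac{n\,a_{xr_l}}{m\,d_x}}\,\ket l .
\end{equation}
The inner product of $\ket l\ket{\nu_{r_l}}$ with $\pi_x\otimes\ket x$ is $Z_{lx}/8$. Running the first preparation and then the inverse of the second therefore block-encodes $Z^T/8$.

As in Szegedy's quantum walk \cite{Szegedy}, we can also block-encode the map
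\[
\mathcal B:\ \ket x\mapsto\tfrac12(I-\mathrm{SWAP})\ket x\ket{\nu_x},\qquad\text{for which}\quad \mathcal B^T\mathcal B=\Lap/2 .
\]
This is a normalized incidence matrix whose zeros are intact. Let $X=\left(\begin{smallmatrix}0&\mathcal B^T\\ \mathcal B&0\end{smallmatrix}\right)$. The upper left block of an even function of $X$ is the same function of $\sqrt{\Lap/2}$. We apply Theorem \ref{thm:qsvt} to $X$ with
\[
\varphi(x)=\frac{g(2x^2)}{20K^{\theta/2}},\qquad x_0=0,\qquad \delta=\frac\gamma{48(1+\ln K)},\qquad r=\sqrt{\lambda_-/2}+\delta .
\]
The condition on the eigenvalues holds because $r+\delta\le\sqrt{\lambda_+/2}$. Moreover,
\[
2(r+\delta)^2\le\lambda_-+6\delta\sqrt{\lambda_+}\le\lambda_-+\frac{\lambda_+}{8(1+\ln K)}\le\frac58 .
\]
The Taylor coefficients of $\varphi$ are nonnegative, so their weighted sum is $\varphi(r+\delta)\le e^{1/16}(8/3)^2/20\le2/5$. We obtain a block-encoding of $Ug(\Lambda)U^T/(20K^{\theta/2})$ in time $\tO(T_0/\gamma)$. Multiplying it by $Z^T/8$ proves Theorem \ref{thm:access}.

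\subsection{Sketching a Data Point}

We will use the following two bounds, which are checked in Section \ref{sec:time}:
\begin{equation}\label{eq:balance}
K(1+t)\,T_0=\tO(T_*),\qquad \frac{K^{\theta/2}}{\omega}\cdot\frac{T_0}\gamma=O(\sqrt\eta\,T_*).
\end{equation}

Let $H=e^{-t\Lap}$. Measuring $\ket{\nu_x}$ performs one step of the random walk from $x$. Start at $i$ and take a Poisson number of steps with mean $t$. The walk ends at $x$ with probability $(D^{-1/2}HD^{1/2})_{ix}=\sqrt{d_x/d_i}\,H_{ix}$. Now run the circuit for $\pi_x$ and measure it. With probability $na_{xr_l}/(64md_x)$ we see zero ancillas and the index $l$, and we set
\[
\xi_i=64\sqrt{\frac mn}\sqrt{\frac{d_i}{d_{r_l}}}\;e_l .
\]
If the ancillas are not zero, we set $\xi_i=0$. The sketch $z_i$ is the average of $M$ independent copies of $\xi_i$. By \eqref{eq:param} and \eqref{eq:balance}, the walks take time $\tO(M(1+t)T_0)=\tO(T_*k\eta/\epsilon^2)$.

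\paragraph{The loader}
We know the sampled indices, but not the degrees in the formula for $\xi_i$. For $x=i$ and for each sampled landmark $x$, estimate $\norm{q_x}$ within $1/(4\sqrt N)$. This gives $\tilde d_x\in[d_x/2,2d_x]$, with $\tilde d_x\le n$, in time $\tO(T_0)$. Let $\tilde z$ be the sketch computed with these estimates, and prepare $\tilde z/\norm{\tilde z}$ by Theorem \ref{thm:qram}.

Apply Claim \ref{cl:ratio} to $q_x$ and the scalar $(\tilde d_x/n)^{1/2}$, in both orders, undoing $\ket{\nu_x}$ when it appears. This prepares the scalars $\frac18(\tilde d_x/d_x)^{\pm1/2}$. We can thus multiply coordinate $l$ by $\frac1{64}(d_i/\tilde d_i)^{1/2}(\tilde d_{r_l}/d_{r_l})^{1/2}$. The result is $z_i/b$ with $b=64\norm{\tilde z}\le128\norm{z_i}$, as required.

\paragraph{Moments}
Fix the landmarks. The definition of $\xi_i$ gives
\[
\Ex\,\xi_i(l)=\sqrt{\frac nm}\sum_xH_{ix}W_{xr_l}=(ZH)_{li},\qquad
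\Ex\,\xi_i(l)^2=64\sqrt{\frac{d_i}{d_{r_l}}}\,(WH)_{r_li}.
\]
The vector $(\sqrt{d_i})_i$ is fixed by $W$ and by $H$. Hence $\sum_i\Ex\,\xi_i(l)^2=64$ for every $l$, whatever the degrees are. Since $\xi_i$ has at most one nonzero entry, it follows that
\begin{align}
\sum_i\Ex\norm{z_i}^2&\le\norm{ZH}_F^2+\frac{64m}M,\label{eq:m1}\\
\sum_i\Ex\norm{\Phi z_i-f_i}^2&\le\norm{\Phi ZH-U^T}_F^2+\frac{64}M\norm\Phi_F^2 .\label{eq:m2}
\end{align}
Splitting the spectrum after $\lambda_k$ and using \eqref{eq:rows}, we get for every point $y$
\begin{equation}\label{eq:heat}
\norm{WHe_y}^2\le\norm{f_y}^2+\frac{\norm{We_y}^2}K\le\frac{k\eta}n+\frac N{nK}\le\frac{5N}{nK}.
\end{equation}
So $\norm{ZH}_F^2\le5N/K$, and \eqref{eq:m1} is at most $69N/K$.

For \eqref{eq:m2}, let $v_y=e^{t\Lambda}(I-\Lambda)^{-1}f_y$. Then $\Phi e_l=\sqrt{n/m}\,v_{r_l}$ and $\norm{v_y}^2\le4K^\theta k\eta/n$. The last term of \eqref{eq:m2} is therefore at most $256Nk\eta/m\le\epsilon^2/2$.

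The matrix $\Phi ZH$ is the average of the $m$ matrices $n\,v_{r_l}e_{r_l}^TWH$. Each has mean $e^{t\Lambda}(I-\Lambda)^{-1}U^TWH=U^T$ and, by \eqref{eq:heat}, squared Frobenius norm at most $20Nk\eta$. For $m$ independent centered Euclidean vectors of norm at most $b$, the norm of the sum has $p$-th moment at most $O(b\sqrt{pm})^p$ \cite{Pinelis}. For even $p$, this moment expands into terms that involve at most $p$ vectors each, so $p$-wise independence is enough. By Markov's inequality, with high probability,
\[
\norm{\Phi ZH-U^T}_F^2=O(Nk\eta\log n/m)\le\epsilon^2/2 .
\]
Theorem \ref{thm:sketch} follows. Together with the definition of $|z|$, it gives an absolute constant $C_1$ such that
\begin{equation}\label{eq:size}
\sum_i\Ex|z_i|^2\le C_1k .
\end{equation}

\subsection{Computing the Inner Product of Two Sketches}

We may assume that $z,z'\ne0$. Write $b=b_z$ and $b'=b_{z'}$. With one control qubit we prepare $\frac12(z/b\pm z'/b')$, and then apply Theorem \ref{thm:access}. As $U$ is an isometry, amplitude estimation gives the two numbers $w_\pm=\norm{\Phi(z/b\pm z'/b')}$ within $\delta=\omega\tau/2$. By \eqref{eq:balance}, this takes time $\tO(T_*\sqrt\eta/\tau)$.

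We insert the estimates in the identity $\langle\Phi z,\Phi z'\rangle=bb'(w_+^2-w_-^2)/4$. Since $w_\pm\le\norm{\Phi z}/b+\norm{\Phi z'}/b'$, the error is at most
\[
\delta\big(b'\norm{\Phi z}+b\norm{\Phi z'}\big)+\frac{\delta^2bb'}2\le\Big(\frac\tau2+\frac{\tau^2}8\Big)|z||z'|
\]
by the Cauchy--Schwarz inequality. This establishes Theorem \ref{thm:inner}.

\subsection{Access to the Spectral Coordinates}

\paragraph{Preprocessing}
In one trial, we draw $n_0=\lceil Ck\eta\log(2k)\rceil$ independent uniform points $i_j$ and build their sketches $z^j$. Put
\[
Y=\sqrt{n/n_0}\,[\Phi z^1,\dots,\Phi z^{n_0}]\in\R^{k\times n_0},\qquad \zeta=\frac n{n_0}\sum_j|z^j|^2 .
\]
Theorem \ref{thm:inner} with $\tau=\epsilon/k$ gives a symmetric matrix $G$ with $\norm{G-Y^TY}_F\le\tau\zeta$. The diagonal of $G$ and the known numbers $b_{z^j}$ give an estimate $\hat\zeta$ within $\tau\zeta$ of $\zeta$. We accept the trial if $\hat\zeta\le20C_1k$ and the $k$-th largest eigenvalue of $G$ is at least $1/5$.

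A trial is accepted with probability at least $7/10$. Indeed, let $Y_0=\sqrt{n/n_0}\,[f_{i_1},\dots,f_{i_{n_0}}]$. The matrix $Y_0Y_0^T$ is an average of $n_0$ independent positive semidefinite matrices of mean $I$ and norm at most $k\eta$. By the matrix Chernoff bound \cite{Tropp}, all $k$ singular values of $Y_0$ are at least $3/4$ with probability at least $9/10$. By Theorem \ref{thm:sketch}, \eqref{eq:size} and Markov's inequality, each of the events $\norm{Y-Y_0}_F^2\le10\epsilon^2$ and $\zeta\le10C_1k$ has probability at least $9/10$. For small $\epsilon$, these three events imply that the $k$-th eigenvalue of $G$ is at least $1/4-10C_1\epsilon\ge1/5$, and that the trial is accepted. So $O(\log n)$ trials suffice.

In an accepted trial, $\zeta=O(k)$. Let the columns of $R\in\R^{n_0\times k}$ be the top $k$ orthonormal eigenvectors of $G$, each divided by the square root of its eigenvalue. Then $R^TGR=I$ and $\norm R^2\le5$, so
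\[
\norm{(YR)^T(YR)-I}\le5\tau\zeta=O(\epsilon).
\]
The matrix $YR$ is square. Its polar decomposition gives an orthogonal $Q$ with $\norm{YR-Q}=O(\epsilon)$. We keep $R$ and the $n_0$ loaders.

\paragraph{Coordinates of a point}
Given $i$, build a fresh sketch $z_i$ and estimate its inner products with all the $z^j$, now with $\tau=\epsilon/\sqrt k$. This gives a vector $w$ with $\norm{w-Y^T\Phi z_i}\le\tau\sqrt\zeta\,|z_i|=O(\epsilon)|z_i|$. Let $y_i$ be the projection of $R^Tw$ on the ball of radius $\sqrt{k\eta/n}$ around the origin. This ball contains $Q^Tf_i$, so
\begin{align*}
\norm{y_i-Q^Tf_i}&\le\norm R\norm{w-Y^T\Phi z_i}+\norm{YR-Q}\norm{\Phi z_i}+\norm{\Phi z_i-f_i}\\
&\le O(\epsilon)|z_i|+\norm{\Phi z_i-f_i}.
\end{align*}
We square, take expectations and sum over $i$. By \eqref{eq:size} and Theorem \ref{thm:sketch} the total is $O(\epsilon^2k)$, which is the error bound of Theorem \ref{thm:coord}.

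\subsection{Clustering in the Spectral Space}

We now use the basis $UQ$, and write $f_i$ for $Q^Tf_i$. The remaining step is the usual uniform sampling argument for clustering \cite{MOP}. Draw
\[
n_1=\big\lceil C\eta\,\epsilon^{-2}\big(k^2\log(3\sqrt\eta/\epsilon)+\log n\big)\big\rceil
\]
independent uniform points, compute their vectors $y_i$, and run the classical algorithm on them. Let $\widehat\cost$ be $n/n_1$ times the $k$-means cost of these vectors. All the $f_i$ and $y_i$ lie in the ball of radius $\sqrt{k\eta/n}$. Projecting centroids on this ball increases neither cost, so we only consider centroids inside it. We claim that, with high probability,
\begin{equation}\label{eq:uniform}
\Big|\sqrt{\widehat\cost(\mathcal C)}-\sqrt{\cost(\mathcal C)}\Big|=O(\epsilon\sqrt k)\qquad\text{for all such }\mathcal C .
\end{equation}

Suppose first that the sample consists of the exact $f_i$. The ball has a net of mesh $\epsilon\sqrt{k/n}$ with at most $(3\sqrt\eta/\epsilon)^k$ elements. For fixed $\mathcal C$ and uniform $i$, the variable $n\min_c\norm{f_i-c}^2$ lies in $[0,4k\eta]$ and has mean $\cost(\mathcal C)$. By Bernstein's inequality and a union bound, its sample mean is within $\epsilon\sqrt{k\,\cost(\mathcal C)}+\epsilon^2k$ of $\cost(\mathcal C)$ for all $\mathcal C$ in the net. The square roots then differ by at most $2\epsilon\sqrt k$. Moving arbitrary centroids to the net changes each square root by at most $\epsilon\sqrt k$.

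Next, the sampled variables $n\norm{y_i-f_i}^2$ are independent, lie in $[0,4k\eta]$ and have mean at most $\epsilon^2k$. By the Chernoff bound their average is $O(\epsilon^2k)$. Replacing $f_i$ by $y_i$ thus changes the square root of the sample cost by $O(\epsilon\sqrt k)$, which proves \eqref{eq:uniform}.

Applying \eqref{eq:uniform} to the output $\mathcal C$ and to an optimal set gives $\sqrt{\cost(\mathcal C)}\le\sqrt\rho\,(\sqrt\OPT+O(\epsilon\sqrt k))$. To label a point, we compute a fresh $y_i$ and return its nearest centroid. Then $\norm{f_i-c_{\ell(i)}}\le\min_c\norm{f_i-c}+2\norm{y_i-f_i}$, and Minkowski's inequality yields \eqref{eq:guarantee}.

\subsection{Running Time}\label{sec:time}

We first check \eqref{eq:balance}. Let $a=\frac{1-\theta}{6-2\theta}\le\frac16$, so that $\frac1{3-\theta}=\frac12-a$. Since $\gamma,\lambda_+\le1$, we have $T_*=\Omega(T_0)$. This gives the first bound when $K=1$, as $t=0$ in that case. If $K>1$, then $N\lambda_+>1/4$ and
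\[
K\le(4N\lambda_+)^{1/2-a}=O\big(\sqrt{N\lambda_+}\,(1+N\lambda_+)^{-a}\big).
\]
The first bound now follows from $1+t=\tO(1/\lambda_+)$ and $\gamma\le\sqrt{\lambda_+}$. For the second bound, $K^{3-\theta}\ge(1+N\lambda_+)/(2k\eta)$ gives
\[
\frac{K^{\theta/2}}\omega=\sqrt{\frac Nk}\;K^{-(3-\theta)a}\le\sqrt{\frac Nk}\,(2k\eta)^{1/6}(1+N\lambda_+)^{-a}=O\big(\sqrt{\eta N}\,(1+N\lambda_+)^{-a}\big).
\]

Theorems \ref{thm:sketch} and \ref{thm:inner} then give the following costs, up to logarithmic factors.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
Step & Sketches & Inner products & $\tau$ & Time divided by $T_*$\\ \hline
Preprocessing & $n_0$ & $n_0^2$ & $\epsilon/k$ & $k^3\eta^{2.5}/\epsilon^2$\\
One vector $y_i$ or one label & $1$ & $n_0$ & $\epsilon/\sqrt k$ & $(k\eta)^{1.5}/\epsilon^2$\\
Sample for $k$-means & $n_1$ & $n_0n_1$ & $\epsilon/\sqrt k$ & $k^{3.5}\eta^{2.5}/\epsilon^4$\\ \hline
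\end{tabular}
\end{center}
The classical linear algebra costs $\tO(n_0^3)$ once and $\tO(n_0k)$ per point. Both fit within the table, because $T_*=\Omega(\sqrt N)=\Omega(\sqrt{k\eta})$. This completes the proofs of Theorems \ref{thm:coord} and \ref{thm:main}.

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}{[Optimality and Quantum Advantage]}\label{thm:lower}
Let $h$ be large and $n\ge Ch\log n$. There is a distribution on datasets of $n$ points, invariant under permuting the points, with the following properties. With probability $1-o(1)$, the threshold graph has two components of size $(1\pm0.01)n/2$, degrees $(1\pm0.01)n/h$, eigenvalues $\lambda_2=0$ and $\lambda_3\ge2/5$, and coherence at most $2$ for $k=2$. To decide with probability $2/3$ whether points $1$ and $2$ are in the same component,
\begin{itemize}
\item[(a)] a quantum algorithm that sees the data through queries to $A$ needs $\Omega(h^{5/6})$ queries;
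\item[(b)] a classical algorithm needs to read $\Omega(h)$ rows of $S$.
\end{itemize}
\end{theorem}

For given $n$ and $\Delta$, take $h=\lfloor\min\{0.99N,\,n/(C\log n)\}\rfloor$. This gives the bounds announced in the introduction. Each row of these datasets is described by $O(\log h)$ bits, so $T_A=\tO(1)$ and Theorem \ref{thm:main} runs in time $\tO(h^{5/6})$.

\subsection{The Hard Datasets}

Let $L$ and $R$ be disjoint sets of $h$ \emph{sites} each. A \emph{type} is a tuple $x=(u,\alpha,v,\beta)$ with $u\in L$, $v\in R$ and $\alpha,\beta\in\{\pm1\}$. It stands for the point $e_{(u,\alpha)}+e_{(v,\beta)}\in\R^{4h}$. With $d_{min}^2=3$, two points are adjacent exactly when they share a nonzero coordinate.

Draw hidden signs $\sigma\in\{\pm1\}^{L\cup R}$ uniformly. Call a type \emph{consistent} if $\alpha\sigma_u=\beta\sigma_v$, and call this common value its \emph{side}. Of the $4h^2$ types, $2h^2$ are consistent. The dataset consists of $n$ independent uniform consistent types $x_1,\dots,x_n$.

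Adjacent points are on the same side. A given point is adjacent to each other point independently with probability $1/h-1/(2h^2)$, so Chernoff bounds give the stated degrees and sizes. Given $\sigma$, the matrix $\Ex\,s_is_i^T$ has one block $\frac1{2h}\left(\begin{smallmatrix}I&\mathbf{11}^T/h\\ \mathbf{11}^T/h&I\end{smallmatrix}\right)$ for each side. Its third largest eigenvalue is $1/(2h)$. By the matrix Bernstein inequality \cite{Tropp}, that of $S^TS$ is at most $0.51n/h$ with probability $1-o(1)$.

The matrix $SS^T-A$ is the identity plus the positive semidefinite matrix $(\mathbf 1[x_i=x_j])_{ij}$. Hence $w^TAw\le\frac{0.51}{0.99}w^TDw$ on a subspace of codimension two, and $\lambda_3\ge2/5$. The two sides are therefore the two components. In a suitable basis, $f_i=\sqrt{d_i/\mathrm{vol}_j}\,e_j$ on component $j$, where $\mathrm{vol}_j$ is its total degree. This is within $0.02\sqrt{2/n}$ of $\bar f_i=\sqrt{2/n}\,e_j$, which bounds the coherence.

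Any algorithm with the guarantee \eqref{eq:guarantee}, for $\rho\le10$ and $\epsilon=0.01$, solves the decision problem with two labels. Indeed $\sqrt\OPT\le0.03$, so $\sum_i\Ex\norm{\bar f_i-c_{\ell(i)}}^2\le0.03$. A centroid that receives expected numbers $n'$ and $n''$ of points from the two components contributes at least $\frac2n\min\{n',n''\}$ to this sum. So, up to renaming the labels, at most $n/50$ points are mislabeled in expectation. It remains to permute the points at random and compare the labels of the two given ones.

\subsection{Classical Algorithms}

Give the algorithm rows $1$ and $2$, and let it read $T\le h/2$ others. Whichever indices it chooses, it sees independent consistent types. View each type as an edge $uv$ between two sites. These edges are independent and uniform.

With probability $1-O(1/h)$, the four sites of $x_1$ and $x_2$ are distinct. The expected number of paths formed by the $T$ new edges between two given sites is at most $\sum_{j\ge1}h^{j-1}(T/h^2)^j\le1/h$. So the edges $x_1$ and $x_2$ lie in different components of the graph on sites with probability $1-O(1/h)$. In that case, flipping $\sigma$ on the component of $x_1$ keeps every observed type consistent and reverses the answer. The success probability is $1/2+o(1)$, which proves (b).

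\subsection{Recording Quantum Similarity Queries}

We turn to (a). Informally, $T$ queries uncover about $T/\sqrt h$ points, and the signs matter only if the corresponding edges close a cycle. When $\mu$ sites have been touched, a query finds a new point with amplitude about $1/\sqrt h$, and its free end hits a touched site with amplitude about $\sqrt{\mu/h}$. For $T=h^{5/6}$ and $\mu=h^{1/3}$, the product is $1/T$. We now make this precise.

Consider an algorithm with $T\le\epsilon_0h^{5/6}$ queries, for a small constant $\epsilon_0$. Condition on $x_1$ and $x_2$, which we may assume to have four distinct sites. The sign $\chi=\sigma_{u_1}\sigma_{u_2}$ is then uniform and determines whether the two points are on the same side. Fix $\chi$ too, and call the resulting experiment \emph{planted}. In it, $\sigma$ is uniform subject to three constraints, given by $x_1$, $x_2$ and $\chi$. In the \emph{null} experiment, $x_1$ and $x_2$ are the same, but $x_3,\dots,x_n$ are uniform among all types. The null experiment does not depend on $\chi$.

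We purify the input. In the null experiment, each register $j\ge3$ holds the uniform superposition $\ket\phi$ of all types. In the planted one, an extra register holds $\sigma$ in superposition, and each register $j\ge3$ holds the uniform superposition $\ket{\phi_\sigma}$ of consistent types. In the phase basis, a query acts either trivially or as $I-2E$, where $E$ projects on adjacent types at the queried positions $i\ne j$.

Add a basis state $\ket\perp$ to each register $j\ge3$, and let $E$ vanish when a queried register holds $\perp$. Define
\[
c_j=\ket\phi\bra\perp_j,\qquad c_j'=\sum_\sigma\ket{\phi_\sigma}\bra\perp_j\otimes\ket\sigma\bra\sigma\qquad(j\ge3),
\]
and $c_j=c'_j=0$ for the two fixed positions. For an expression $X$ in $E$, the $c_j$ and their adjoints, let $X'$ be the same expression in the $c'_j$. On the span of the types, $J_j=I+(I-c_j)c_j^\dagger$ is an isometry that sends $\ket\phi$ to $\ket\perp$. Applying these isometries to the input registers does not affect the algorithm. Afterwards all registers $j\ge3$ start at $\perp$, and a query is the unitary
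\[
\mathcal O=I-2FF^\dagger,\qquad F=J_iJ_jE ,
\]
in the null experiment, and $\mathcal O'$ in the planted one. Let $\psi_q$ and $\psi'_q$ be the two joint states after $q$ queries. A basis state $\mathsf D$ of the type registers is a \emph{database}. Its \emph{size} is the number of $j\ge3$ with $\mathsf D_j\ne\perp$.

In both experiments, a random type is adjacent to a given one with probability at most $1/h$. Thus, for $l\in\{i,j\}$,
\begin{equation}\label{eq:rare}
\norm{Ec_l},\ \norm{Ec'_l}\le h^{-1/2}.
\end{equation}
Expanding $J_iJ_j$, we see that
\begin{equation}\label{eq:expand}
F-E\text{ is a sum of at most $8$ terms }\pm Xc_l^\dagger E,
\end{equation}
where $l\in\{i,j\}$ and $X$ is a product of at most three of $c_i,c_j,c_i^\dagger,c_j^\dagger$. It follows that $\norm{\mathcal O-(I-2E)}\le32/\sqrt h$.

The operator $I-2E$ preserves the size, and $\mathcal O$ changes it by at most two. Let $w_q(s)$ be the norm of the part of $\psi_q$ of size more than $2s$. Then $w_0(s)=0$ for $s\ge0$, $w_q(-1)=1$, and $w_{q+1}(s)\le w_q(s)+\frac{32}{\sqrt h}w_q(s-1)$. For $s=\lceil h^{1/3}\rceil$, $q\le T$ and $\epsilon_0\le1/(64e)$, this gives
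\begin{equation}\label{eq:tail}
w_q(s)\le\binom q{s+1}\Big(\frac{32}{\sqrt h}\Big)^{s+1}\le2^{-s}.
\end{equation}

\subsection{Comparing the Two Experiments}

Let $\Gamma(\mathsf D)$ be the multigraph on the sites with one edge for each type in $\mathsf D$, including $x_1$ and $x_2$, and one more edge $u_1u_2$ for $\chi$. Each edge prescribes the product of the signs at its ends. If $\Gamma(\mathsf D)$ is a forest, let $\ket{\Sigma_{\mathsf D}}$ be the uniform superposition of the $\sigma$ that satisfy all these constraints. Define
\[
V\ket{\mathsf D}=\begin{cases}\ket{\mathsf D}\ket{\Sigma_{\mathsf D}}&\text{if $\Gamma(\mathsf D)$ is a forest,}\\0&\text{otherwise.}\end{cases}
\]
Then $\norm V\le1$ and $\psi'_0=V\psi_0$. Also, $V$ commutes with all operations on the registers of the algorithm.

Fix a queried pair $i,j$. Let $P$ project on databases with at most $2s$ types outside positions $1,2,i,j$. For these, $\Gamma(\mathsf D)$ has at most $\mu=4s+8$ sites that are not isolated. For an expression $X$ in $E,c_i,c_j$ and their adjoints, put
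\[
\partial(X)=\norm{(X'V-VX)P}.
\]
Such expressions commute with $P$, so
\begin{equation}\label{eq:leibniz}
\partial(X_1X_2)\le\norm{X_1'}\,\partial(X_2)+\partial(X_1)\norm{X_2},\qquad \partial(E)=0 .
\end{equation}

\begin{claim}\label{cl:defect}
For $l\in\{i,j\}$, we have $\partial(c_l),\partial(c_l^\dagger)\le2\mu/h$ and $\partial(Ec_l),\partial(c_l^\dagger E)\le2\sqrt\mu/h$.
\end{claim}
\begin{proof}
We may assume $l\ge3$. All the operators involved preserve the contents of the other type registers, so we fix those contents. Let $\mathsf D$ be the database with $\perp$ at position $l$, and $\mathsf D+x$ the one with $x$ there. We must treat $\Pi c_l$ and $c_l^\dagger\Pi$, where $\Pi$ projects register $l$ on a set $\mathcal Y$ of types. In the first two bounds, $\mathcal Y$ contains all types. In the last two, it contains the types adjacent to the other queried register, and is empty if that register holds $\perp$.

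If $\Gamma(\mathsf D)$ has a cycle, $V$ vanishes on all these databases and there is nothing to prove. Otherwise, call $x=(u,\alpha,v,\beta)$ \emph{closing} if $u$ and $v$ are in the same component of $\Gamma(\mathsf D)$. We divide the types into classes. The closing types form one class, and the others are grouped by the unordered pair of components that they join. Let $y$ be the largest number of elements of $\mathcal Y$ in a class. Always $y\le4\mu^2$. For the last two bounds, $y\le4\mu$: one of the two signed ends of $x$ is prescribed, and the class confines the other end to a single component.

For $x$ not closing, let $\ket{\vartheta_x}$ be obtained from $\ket{\Sigma_{\mathsf D}}$ by multiplying each $\ket\sigma$ by $\alpha\beta\sigma_u\sigma_v$. Exactly half of the signs in $\ket{\Sigma_{\mathsf D}}$ make $x$ consistent, and
\[
\ket{\Sigma_{\mathsf D+x}}=\big(\ket{\Sigma_{\mathsf D}}+\ket{\vartheta_x}\big)/\sqrt2 .
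\]
For $x$ closing, put $\ket{\vartheta_x}=-\ket{\Sigma_{\mathsf D}}$. Flipping the signs on any one component preserves $\ket{\Sigma_{\mathsf D}}$. Hence the unit vectors $\ket{\vartheta_x}$ belonging to different classes are orthogonal.

For $\Pi c_l$, the only relevant input is $\ket{\mathsf D}$. If $x\in\mathcal Y$ is not closing, its term in both $\Pi c'_lV\ket{\mathsf D}$ and $V\Pi c_l\ket{\mathsf D}$ is $\frac1{2h}\ket{\mathsf D+x}\ket{\Sigma_{\mathsf D+x}}$. If $x$ is closing, its term has norm at most $1/(\sqrt2h)$ in the first vector and is zero in the second. These terms are orthogonal, so the difference has norm at most $\sqrt y/(\sqrt2h)$.

For $c_l^\dagger\Pi$, the relevant inputs are $\ket a=\sum_xa_x\ket{\mathsf D+x}$. We have
\[
c_l'^\dagger\Pi V\ket a=\frac{\ket{\mathsf D}}{\sqrt2h}\sum_{x\in\mathcal Y\text{ not closing}}a_x\ket{\Sigma_{\mathsf D+x}},\qquad
Vc_l^\dagger\Pi\ket a=\frac{\ket{\mathsf D}}{2h}\sum_{x\in\mathcal Y}a_x\ket{\Sigma_{\mathsf D}} .
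\]
The difference is $\frac1{2h}\ket{\mathsf D}\sum_{x\in\mathcal Y}a_x\ket{\vartheta_x}$. By orthogonality between classes and Cauchy--Schwarz inside each class, its norm is at most $\sqrt y\,\norm a/(2h)$. The two bounds on $y$ finish the proof.
\end{proof}

By \eqref{eq:rare}, \eqref{eq:leibniz} and Claim \ref{cl:defect}, each term of \eqref{eq:expand} and its adjoint satisfy
\[
\partial(Xc_l^\dagger E),\ \partial(Ec_lX^\dagger)\le\frac{2\sqrt\mu}h+\frac{6\mu}h\cdot\frac1{\sqrt h}=O(h^{-5/6}).
\]
Therefore $\partial(\mathcal O)\le2\partial(F)+2\partial(F^\dagger)=O(h^{-5/6})$. A query in superposition is block diagonal in $(i,j)$, so it obeys the same bound on databases of size at most $2s$. Larger databases contribute at most $2\cdot2^{-s}$ per query, by \eqref{eq:tail}. Since $\mathcal O'$ is unitary, the errors add up to
\[
\norm{\psi'_T-V\psi_T}\le T\big(O(h^{-5/6})+2^{1-s}\big)\le\frac1{20}
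\]
for small $\epsilon_0$ and large $h$.

Let $\Pi_\chi$ project on the output that is correct for $\chi$. Then $\norm{\Pi_\chi\psi'_T}\le\norm{\Pi_\chi\psi_T}+1/20$. The state $\psi_T$ is the same for both values of $\chi$, and the two projectors are orthogonal. Averaging over $\chi$, the success probability is at most $(1/\sqrt2+1/20)^2+o(1)<2/3$. This proves (a), and completes the proof of Theorem \ref{thm:lower}.

\section{Conclusions}

For a graph with a constant spectral gap and bounded coherence, centroids and individual labels for the true normalized Laplacian can be computed in quantum time sublinear in $n$, starting from the data points. The relevant size of the problem is the inverse density $N=n/\Delta$. For well-separated clusters the complexity is $\widetilde\Theta(N^{5/6})$ similarity evaluations, which no classical algorithm can match.

Three questions remain. For constant $\theta>0$, we only locate the exponent between $5/6$ and $1/2+1/(3-\theta)$. Our quantum lower bound does not cover algorithms that use the coordinates of the points for more than pairwise comparisons. Finally, we have not optimized the powers of $k$, $\eta$ and $1/\epsilon$.

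\begin{thebibliography}{99}\small
\bibitem{NJW} A. Ng, M. Jordan, Y. Weiss. On spectral clustering: analysis and an algorithm. NIPS 2001.
\bibitem{KL} I. Kerenidis, J. Landman. Quantum spectral clustering. Phys. Rev. A 103, 2021. arXiv:2007.00280.
\bibitem{AdW} S. Apers, R. de Wolf. Quantum speedup for graph sparsification, cut approximation and Laplacian solving. FOCS 2020. arXiv:1911.07306.
\bibitem{CDLT} A. Cornelissen, J. F. Doriguello, A. Luongo, E. Tang. Do you know what $q$-means? arXiv:2308.09701.
\bibitem{GKLMS} G. Gluch, M. Kapralov, S. Lattanzi, A. Mousavifar, C. Sohler. Spectral clustering oracles in sublinear time. SODA 2021. arXiv:2101.05549.
\bibitem{KKW} M. Kapralov, E. Kochetkova, W. Wrzos-Kaminska. Spectral clustering in birthday paradox time. arXiv:2601.05883.
\bibitem{ACL} A. Ambainis, A. M. Childs, Y.-K. Liu. Quantum property testing for bounded-degree graphs. RANDOM 2011.
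\bibitem{Apers} S. Apers. Expansion testing using quantum fast-forwarding and seed sets. Quantum 4, 2020. arXiv:1907.02369.
\bibitem{KSS} C. Kayal, S. Sen, D. Szab\'o. Near-optimal quantum query lower bounds on bipartiteness and expansion testing in the bounded-degree graph model. arXiv:2610.01752.
\bibitem{FBCM} C. Fowlkes, S. Belongie, F. Chung, J. Malik. Spectral grouping using the Nystr\"om method. IEEE Trans. Pattern Anal. Mach. Intell. 26, 2004.
\bibitem{Zhandry} M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. CRYPTO 2019.
\bibitem{HM} Y. Hamoudi, F. Magniez. Quantum time-space tradeoff for finding multiple collision pairs. TQC 2021.
\bibitem{GR} O. Goldreich, D. Ron. Property testing in bounded degree graphs. Algorithmica 32, 2002.
\bibitem{CKKMP} A. Chiplunkar, M. Kapralov, S. Khanna, A. Mousavifar, Y. Peres. Testing graph clusterability: algorithms and lower bounds. FOCS 2018.
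\bibitem{GZ} A. S. Gilani, X. Zhou. Superlinear quantum query lower bounds for subgraph detection. arXiv:2609.40263.
\bibitem{Lee} T. Lee. A superlinear quantum query lower bound for four-cycle detection. arXiv:2612.16258.
\bibitem{Kanungo} T. Kanungo, D. Mount, N. Netanyahu, C. Piatko, R. Silverman, A. Wu. A local search approximation algorithm for $k$-means clustering. Comput. Geom. 28, 2004.
\bibitem{KP} I. Kerenidis, A. Prakash. Quantum recommendation systems. ITCS 2017.
\bibitem{BHMT} G. Brassard, P. H{\o}yer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. Contemp. Math. 305, 2002.
\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC 2019. Numbering as in arXiv:1806.01838.
\bibitem{SSS} J. P. Schmidt, A. Siegel, A. Srinivasan. Chernoff--Hoeffding bounds for applications with limited independence. SIAM J. Discrete Math. 8, 1995.
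\bibitem{Szegedy} M. Szegedy. Quantum speed-up of Markov chain based algorithms. FOCS 2004.
\bibitem{Pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. 22, 1994.
\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 2012.
\bibitem{MOP} N. Mishra, D. Oblinger, L. Pitt. Sublinear time approximate clustering. SODA 2001.
\end{thebibliography}

\end{document}
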